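\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ALCM}{\mathcal{ALCM}}
\newcommand{\Kb}{\mathcal{K}}
\newcommand{\Tb}{\mathcal{T}}
\newcommand{\Ab}{\mathcal{A}}
\newcommand{\Mb}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eqm}{=_{\mathsf{m}}}
\newcommand{\dom}{\mathsf{dom}}

\title{A Short Proof that Consistency in the Description Logic $\ALCM$ is ExpTime-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mart\'inez, Rohrer and Severi that
consistency of $\ALCM$ knowledge bases is ExpTime-complete. Once the
individuals of the Mbox are ranked, the Mbox can be replaced by quadratically
many ordinary $\ALC$ statements. Trying all rankings takes exponential time.
No tableau calculus is needed.
\end{abstract}

\section{Introduction}

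The aim of this paper is to explain simply why the meta-modelling of Motz,
Rohrer and Severi \cite{MRS14,MRS15} does not raise the complexity of $\ALC$.
The logic $\ALCM$ adds to $\ALC$ axioms $a \eqm A$, which say that the
individual $a$ \emph{is} the set denoted by the concept $A$. Its models are
made of well-founded sets.

Mart\'inez, Rohrer and Severi \cite{MaRS} proved that consistency in $\ALCM$ is
ExpTime-complete. For the upper bound they design a tableau calculus with
global caching and a circularity test. They then pass from markings of and-or
graphs to saturated structures, and from these to models by well-founded
recursion. They suggest that well-foundedness, together with the flexible
syntax, stands in the way of a proof by translation. We know of no other
published proof.

We show that a translation does work if one first chooses the order in which
the sets are to be built. Our contributions are as follows.
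\begin{enumerate}
\item For an $\ALCM$ knowledge base $\Kb$ and a ranking $r$ of the individuals
in its Mbox, we define an $\ALC$ knowledge base $\Kb_r$ of quadratic size
(Section~\ref{sec:translation}).
\item We prove that $\Kb$ is consistent if and only if some $\Kb_r$ is
(Section~\ref{sec:correctness}). A model of $\Kb_r$ becomes a model of $\Kb$
when we rename its elements one at a time.
\item We deduce the theorem of \cite{MaRS} for arbitrary Tboxes, Aboxes and
Mboxes (Section~\ref{sec:procedure}).
\end{enumerate}
The only result that this proof takes on trust is the ExpTime-hardness of
$\ALC$, which \cite{MaRS} also quotes.

\section{The Description Logic $\ALC$}

Concepts are built from atomic concepts $A,B$ and roles $R$ by the grammar
\[ C,D ::= A \mid \top \mid \neg C \mid C \sqcap D \mid \exists R.C . \]
We read $C \sqcup D$ as $\neg(\neg C \sqcap \neg D)$ and $\forall R.C$ as
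$\neg\exists R.\neg C$. A \emph{Tbox} $\Tb$ is a finite set of inclusions
$C \sqsubseteq D$, and $C \equiv D$ stands for two inclusions. An \emph{Abox}
$\Ab$ is a finite set of assertions $C(a)$, $R(a,b)$, $a=b$ and $a \neq b$
about individuals. The \emph{size} of a knowledge base $(\Tb,\Ab)$ is its
number of symbols.

An \emph{interpretation} $\I$ has a non-empty domain $\Delta^\I$ and assigns
$a^\I \in \Delta^\I$, $A^\I \subseteq \Delta^\I$ and
$R^\I \subseteq \Delta^\I \times \Delta^\I$. It reads $\top$, $\neg$ and
$\sqcap$ as the domain, complement and intersection, and $\exists R.C$ as the
set of elements with an $R^\I$-successor in $C^\I$. It is a \emph{model} of
$(\Tb,\Ab)$ if it makes all inclusions and assertions true. A knowledge base
with a model is \emph{consistent}.

For an injective function $f$ on $\Delta^\I$, let $f(\I)$ be the interpretation
whose domain, individuals, atomic concepts and roles are the images under $f$
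of those of $\I$.

\begin{lemma}[Renaming]\label{lem:renaming}
If $\I$ is a model of $(\Tb,\Ab)$ and $f$ is injective on $\Delta^\I$, then
$f(\I)$ is a model of $(\Tb,\Ab)$.
\end{lemma}
\begin{proof}
By induction on $C$, we have $x \in C^\I$ iff $f(x) \in C^{f(\I)}$. Moreover,
$f$ preserves roles, equalities and inequalities. \qed
\end{proof}

The next theorem is classical \cite{Schild,DGL}. To be self-contained, we
recall the standard proof of the upper bound, by Pratt's type elimination
\cite{Pratt}.

\begin{theorem}[Complexity of $\ALC$]\label{thm:alc}
Consistency of $\ALC$ knowledge bases is ExpTime-hard, and it is decidable in
time $2^{O(s^2)}$ on inputs of size $s$. Every consistent $\ALC$ knowledge base
has a finite model.
\end{theorem}
\begin{proof}
Hardness is due to Schild \cite{Schild}. For the rest, remove the equalities
from $\Ab$ by substitution, and reject if an assertion $a \neq a$ is then
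present. Add an assertion $\top(a)$, so that there is at least one individual.

Let $\Sigma$ be the set of subconcepts of the knowledge base. A \emph{type} is
a set $t \subseteq \Sigma$ which, read as a truth assignment on $\Sigma$,
respects $\top$, $\neg$, $\sqcap$ and the inclusions of $\Tb$. Write
$t \to_R u$ if $C \in u$ implies $\exists R.C \in t$ for all
$\exists R.C \in \Sigma$. Starting from all types, repeatedly delete a type $t$
if it contains some $\exists R.C$ for which no remaining type $u$ has $C \in u$
and $t \to_R u$. Let $G$ be the set of surviving types. Accept iff the
individuals can be given types $t_a \in G$ such that $C \in t_a$ for all
$C(a) \in \Ab$, and $t_a \to_R t_b$ for all $R(a,b) \in \Ab$. Computing $G$
takes time $2^{O(s)}$, and there are $2^{O(s^2)}$ assignments to try.

Given a model $\I$, no type $\{C \in \Sigma \mid x \in C^\I\}$ of an element
$x$ is ever deleted, since the types of the successors of $x$ supply the
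witnesses $u$. So the types of the elements $a^\I$ lead to acceptance.

Conversely, suppose that we accept. Take as domain the disjoint union of $G$
and the set of individuals of $\Ab$, and put $t_u = u$ for $u \in G$. Define
$a^\I = a$, $A^\I = \{x \mid A \in t_x\}$ and
$R^\I = \{(x,y) \mid t_x \to_R t_y\}$. By induction on $C \in \Sigma$, we have
$x \in C^\I$ iff $C \in t_x$. For an existential concept, ``only if'' holds by
the definition of $\to_R$, and ``if'' holds because $t_x$ survived. Hence $\I$
is a finite model. \qed
\end{proof}

\section{The Description Logic $\ALCM$}

We use the definitions of \cite{MaRS}. An \emph{Mbox} $\Mb$ is a finite set of
axioms $a \eqm A$, with $a$ an individual and $A$ an atomic concept. We write
$\dom(\Mb)$ for the set of its individuals. An $\ALCM$ knowledge base is a
triple $\Kb = (\Tb,\Ab,\Mb)$.

For a non-empty set $S_0$ of atomic objects (objects that are not sets), let
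$S_{k+1} = S_k \cup \mathcal{P}(S_k)$.

\begin{definition}[Model in $\ALCM$]\label{def:model}
A \emph{model} of $(\Tb,\Ab,\Mb)$ is a model $\I$ of $(\Tb,\Ab)$ such that
$\Delta^\I \subseteq S_k$ for some $S_0$ and some $k \in \mathbb{N}$, and
$a^\I = A^\I$ for every axiom $a \eqm A$ of $\Mb$. The knowledge base is
\emph{consistent} if it has such a model.
\end{definition}

The \emph{level} of $x \in \bigcup_k S_k$ is the least $k$ with $x \in S_k$. A
set of level $k$ has $k \geq 1$ and is a subset of $S_{k-1}$. So its members
have smaller level.

\section{A Translation from $\ALCM$ to $\ALC$}\label{sec:translation}

Fix $\Kb = (\Tb,\Ab,\Mb)$, and let $m$ be the number of axioms in $\Mb$. As in
\cite{MRS14}, we express that two concepts differ by naming a witness:
$A \not\equiv B$ stands for the assertion
\[ \bigl((A \sqcap \neg B) \sqcup (B \sqcap \neg A)\bigr)(d_{A,B}), \]
where $d_{A,B}$ is a new individual.

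\begin{definition}[Translation along a Ranking]\label{def:translation}
A \emph{ranking} is any function $r : \dom(\Mb) \to \{1,\dots,m\}$. The $\ALC$
knowledge base $\Kb_r$ consists of $(\Tb,\Ab)$ and the following statements,
for every ordered pair of axioms $a \eqm A$ and $b \eqm B$ of $\Mb$, not
necessarily distinct:
\begin{align}
& a = b \ \text{ and } \ A \equiv B
  && \text{if } r(a) = r(b), \label{eq:same}\\
& a \neq b \ \text{ and } \ A \not\equiv B
  && \text{if } r(a) < r(b), \label{eq:different}\\
& (\neg A)(b)
  && \text{if } r(a) \leq r(b). \label{eq:order}
\end{align}
\end{definition}

Think of $r(a)$ as the time at which the set $a$ is built. By \eqref{eq:same},
at most one set is built at a time. By \eqref{eq:different}, no set is built
twice. By \eqref{eq:order}, a set contains neither itself nor a set built
later.

\section{Correctness of the Translation}\label{sec:correctness}

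\begin{theorem}[Correctness]\label{thm:correctness}
An $\ALCM$ knowledge base $\Kb$ is consistent if and only if the $\ALC$
knowledge base $\Kb_r$ is consistent for some ranking $r$.
\end{theorem}

The two directions are Lemmas \ref{lem:sound} and \ref{lem:complete}. We first
show the idea on an example.

\begin{example}
Let $\Tb = \emptyset$, $\Ab = \{A(c), B(a), B(c)\}$ and
$\Mb = \{a \eqm A,\ b \eqm B\}$. For $r(a)=1$ and $r(b)=2$, there is a model of
$\Kb_r$ in which $a,b,c$ denote three atomic objects $x,y,z$, and $A,B$ denote
$\{z\}$ and $\{x,z\}$. Rename $x$ to $\{z\}$, so that $B$ now denotes
$\{\{z\},z\}$. Then rename $y$ to $\{\{z\},z\}$. The result is a model of
$\Kb$. If we create a membership cycle by adding $A(b)$, then every $\Kb_r$ is
inconsistent, because it contains $(\neg A)(b)$ or $(\neg B)(a)$.
\end{example}

\subsection{Soundness}

\begin{lemma}\label{lem:sound}
If $\Kb$ is consistent, then $\Kb_r$ is consistent for some ranking $r$.
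\end{lemma}
\begin{proof}
Let $\I$ be a model of $\Kb$. List the distinct sets $a^\I$ with
$a \in \dom(\Mb)$ in order of non-decreasing level, and let $r(a)$ be the
position of $a^\I$ in the list. Take axioms $a \eqm A$ and $b \eqm B$ of $\Mb$.
Then
\[ r(a) = r(b) \iff a^\I = b^\I \iff A^\I = B^\I . \]
So \eqref{eq:same} holds. When $r(a)<r(b)$, we obtain \eqref{eq:different} by
interpreting $d_{A,B}$ as an element of exactly one of $A^\I$ and $B^\I$. When
$r(a) \leq r(b)$, the level of $b^\I$ is at least that of $a^\I$. Hence
$b^\I \notin a^\I = A^\I$, which is \eqref{eq:order}. \qed
\end{proof}

\subsection{Completeness}

\begin{lemma}\label{lem:complete}
If $\Kb_r$ is consistent for some ranking $r$, then $\Kb$ is consistent.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:renaming}, $\Kb_r$ has a model $\I_0$ whose domain is a set
$S_0$ of atomic objects. (By Theorem~\ref{thm:alc}, finitely many suffice.) We
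construct models $\I_0, \I_1, \dots, \I_m$ of $\Kb_r$ such that
\begin{itemize}
\item[(i)] $a^{\I_k} = A^{\I_k}$ for every axiom $a \eqm A$ of $\Mb$ with
$r(a) \leq k$;
\item[(ii)] $\Delta^{\I_k} \subseteq S_k$, and every non-atomic element of
$\Delta^{\I_k}$ is $a^{\I_k}$ for some $a \in \dom(\Mb)$ with $r(a) \leq k$.
\end{itemize}
Then $\I_m$ is a model of $\Kb$.

Both conditions hold for $k=0$. Let $k \geq 1$ and write $\I$ for $\I_{k-1}$.
If no individual has rank $k$, put $\I_k = \I$. Otherwise pick an axiom
$b \eqm B$ of $\Mb$ with $r(b) = k$. We rename the single element $b^\I$ to the
set $B^\I$: let $f(b^\I) = B^\I$, and let $f(x) = x$ for all other
$x \in \Delta^\I$.

The set $B^\I$ is not already an element of $\Delta^\I$. If it were, (ii) and
(i) would give an axiom $a \eqm A$ with $r(a) < k$ and $B^\I = a^\I = A^\I$,
contrary to \eqref{eq:different}. So $f$ is injective, and $\I_k = f(\I)$ is a
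model of $\Kb_r$ by Lemma~\ref{lem:renaming}.

To check (i), take an axiom $a \eqm A$ with $r(a) \leq k$. By \eqref{eq:order}
we have $b^\I \notin A^\I$, so $A^{\I_k} = A^\I$. There are two cases.
\begin{itemize}
\item If $r(a) < k$, then $a^\I \neq b^\I$ by \eqref{eq:different}, so
$a^{\I_k} = a^\I = A^\I$.
\item If $r(a) = k$, then \eqref{eq:same} gives
$a^{\I_k} = f(b^\I) = B^\I = A^\I$.
\end{itemize}
For (ii), we have just seen that the individuals of rank below $k$ keep their
values. The only new element of the domain is $b^{\I_k} = B^\I$. It is a subset
of $S_{k-1}$, and so it belongs to $S_k$. \qed
\end{proof}

\section{An ExpTime Decision Procedure for $\ALCM$}\label{sec:procedure}

The procedure runs through all rankings $r$, and it accepts if and only if one
of the knowledge bases $\Kb_r$ is consistent. This gives the main result.

\begin{corollary}[Complexity of $\ALCM$]\label{cor:main}
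Consistency of $\ALCM$ knowledge bases, with general Tboxes, is
ExpTime-complete.
\end{corollary}
\begin{proof}
The procedure is correct by Theorem~\ref{thm:correctness}. If $\Kb$ has size
$n$, there are at most $n^n$ rankings, and each $\Kb_r$ has size $O(n^2)$. By
Theorem~\ref{thm:alc}, the total time is
$n^n \cdot 2^{O(n^4)} = 2^{O(n^4)}$.

If $\Mb = \emptyset$, the only ranking is the empty function, and
$\Kb_r = (\Tb,\Ab)$. So $(\Tb,\Ab,\emptyset)$ is consistent iff $(\Tb,\Ab)$ is,
and hardness follows from Theorem~\ref{thm:alc}. \qed
\end{proof}

\begin{remark}
A closer count gives time $2^{O(n^2)}$. The concepts added in $\Kb_r$ are
Boolean combinations of atomic concepts of $\Kb$, so $\Kb_r$ has only
$2^{O(n)}$ types. Each $d_{A,B}$ occurs in a single assertion, so its type can
be chosen separately. This leaves $2^{O(n^2)}$ assignments for the other
individuals.
\end{remark}

\section{Related Work}

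Corollary~\ref{cor:main} is the theorem of \cite{MaRS}, and two ingredients of
our proof come from that line of work \cite{MRS14,MRS15,MaRS}. Statements
\eqref{eq:same} and \eqref{eq:different} are those produced by its tableau
rules for transferring equalities and inequalities. The idea of turning an
ordinary model into an isomorphic model made of sets is also found there. It is
a form of Mostowski's collapse \cite{Mostowski}, defined by well-founded
recursion and proved injective by a separate induction.

What we add is the ranking. Certifying acyclicity by an ordering is a standard
device. Here it settles all equalities between Mbox individuals at once, and it
replaces the circularity test by the ordinary assertions \eqref{eq:order}. The
$\ALC$ algorithm can therefore be used unchanged. The ranking also lets us
perform the collapse one element at a time, so that injectivity is immediate
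from \eqref{eq:different}.

Reductions to ordinary reasoning are known for other semantics of
meta-modelling \cite{Motik,DLR,Gu}. In particular, we owe to Motik \cite{Motik}
the idea of guessing which names denote the same object and then calling a
standard reasoner. Closest in spirit are the black-box reductions of Zalewski
and Hitzler \cite{ZH} for extensional, non-well-founded meta-modelling.
Giordano and Policriti \cite{GP} translate a set-theoretic extension of $\ALC$,
which allows circular membership, into $\mathcal{ALCOI}$. Layered languages
such as OWL FA \cite{Pan} exclude cycles by having the user declare the layers,
whereas our rankings are found by the algorithm.

\section{Conclusions and Future Work}

Consistency in $\ALCM$ reduces to at most $m^m$ consistency tests in $\ALC$,
each of quadratic size, where $m \geq 1$ is the number of meta-modelling
axioms. The argument for Theorem~\ref{thm:correctness} needs only that the base
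logic satisfies Lemma~\ref{lem:renaming} and can express
\eqref{eq:same}--\eqref{eq:order}. It therefore also reduces $\mathcal{ALCQ}$
and $\mathcal{SHIQ}$ with Mboxes, under the semantics of
Definition~\ref{def:model}, to the same logics without Mboxes.

We make no claim that trying all rankings is efficient in practice. A natural
next step is to build the ranking incrementally, guided by the models that an
existing reasoner returns.

\end{document}
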